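\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remm}{Remark}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Estimating continuous-time long memory when the sampling times and their law are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian process with long memory is observed at the epochs of a renewal process. Neither the epochs nor the law of their spacings is known. Heavy-tailed spacings change the memory of the observed series, and for this reason the original memory parameter has been thought impossible to estimate. We construct an estimator that is consistent for every spacing law. It attains the minimax rate, which is logarithmic and would be the same if the epochs were observed. When the spacings have a moment of some unknown order $\gamma\in(0,1]$, a second estimator converges at a polynomial rate, with an exponent of optimal order in $\gamma$ up to a factor $\log(e/\gamma)$. We also prove that the three-dimensional marginals of the observations determine, up to the unit of time, the spacing law and the covariance at every lag that the sampling can reach. Identification fails for general non-Gaussian processes and for general ergodic spacings.
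\end{abstract}

\section{Introduction}
In many records, paleoclimatic ones for instance, the order of the measurements is known but their dates are not. A natural model is a continuous-time process read at hidden random times. The dependence seen in the data then has two sources, the process and the clock, and one would like to tell them apart.

Most of the theory of random sampling assumes that something is known about the clock. \cite{SS} asked which known renewal schemes allow the spectrum to be recovered. \cite{Masry} estimated the spectral density from hidden times known to be Poisson, and \cite{BB} did so from observed times. For scalar diffusions, the method of \cite{HST} rests on eigenfunctions of the transition operator, which independent renewal sampling leaves unchanged. This tool requires the Markov property.

For long memory processes the effect of the clock is severe. \cite{PV} and \cite{PRV} showed that spacings with finite mean preserve the memory parameter $d$, whereas heavy tails reduce it. If the spacings have tail index $\gamma<1$, a covariance that decays with exponent $1-2d$ becomes one that decays with exponent $(1-2d)/\gamma$. Exact asymptotics and limit laws for partial sums are given by \cite{OP25,OP26}. On the statistical side, \cite{OPR} proved that the local Whittle estimator is consistent under Poisson sampling. In their introduction they conclude from the loss of memory that $d$ cannot be estimated unless something is known in advance about the sampling.

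That conclusion is correct for methods based on the autocovariance of the observations. We show that it is false for the Gaussian model itself. The reason is a fact found by \cite{PRV} and so far treated as an obstacle: the sampled process is not jointly Gaussian. It has been known at least since \cite{Clark} that a random clock leaves a trace in higher moments. Here this trace separates the clock from the process completely. To our knowledge, no earlier estimator of $d$ is consistent even over Pareto spacings of unknown index.

The model is as follows. We observe $Y_1,\dots,Y_n$, where
\begin{equation}\label{def}
Y_j=X_{T_j},
\end{equation}
under two assumptions.
\begin{itemize}
\item[$H_X$:] $X=(X_t)_{t\ge0}$ is a stationary Gaussian process with unknown mean and unknown positive variance. Its correlation function $r$ is continuous and regularly varying at infinity with index $-\alpha$, where $\alpha=1-2d\in(0,1)$.
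\item[$H_T$:] $T_0=0$, and the spacings $\Delta_j=T_{j+1}-T_j\ge0$ are i.i.d.\ and independent of $X$. Their law $S$ is unknown and is not the point mass at $0$.
\end{itemize}
The Laplace transform $\varphi(s)=\E e^{-s\Delta_0}$ is then strictly decreasing. To discuss rates, fix $\alpha_0,\rho\in(0,1)$ and $M\ge2$. Let $\cP$ be the class of models satisfying $H_X$ and $H_T$ for which $\alpha\ge\alpha_0$ and, for some $c\in[1/M,M]$,
\begin{equation}\label{class}
|r(t)-c(1+t)^{-\alpha}|\le M(1+t)^{-\alpha-\rho}\quad(t\ge0),\qquad S([1,2])\ge1/M.
\end{equation}
The spectral condition $H_f$ of \cite{OPR} gives the first bound with $\rho=2d$, by their Lemma 1. Every $S$ satisfies the second one for a suitable time unit and a suitable $M$. For $0<\gamma\le1$, let $\cP_\gamma$ be the subclass where $\E\Delta_0^\gamma\le M$.

We prove that the minimax risk for $d$ over $\cP$ is of exact order $(\log n)^{-\rho}$. Over $\cP_\gamma$ it lies, up to constant factors, between
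\[
(n^{2\gamma}\log n)^{-\rho}\qquad\text{and}\qquad n^{-c_1\alpha_0^2\rho\gamma/\log(e/\gamma)},
\]
where $c_1>0$ is an absolute constant. The upper bound is attained without knowledge of $\gamma$. We have not optimized numerical constants, and we do not know whether the factor $\log(e/\gamma)$ is needed. Throughout, $C$ is a constant that may change from line to line. In statements about $\cP$ it depends only on $\alpha_0,\rho,M$, and in statements about $\cP_\gamma$ also on $\gamma$.

Section \ref{sec:herm} gives two relations between $d$ and the Hermite correlations of $Y$, both valid whatever $S$. Section \ref{sec:id} identifies the whole model and gives two counterexamples. Section \ref{sec:inf} contains the estimators and the lower bounds. A moment inequality is proved in the Appendix.

\section{Hermite correlations of the sampled process}\label{sec:herm}
Let $Z_j=(Y_j-\E X_0)/\sqrt{\var X_0}$, and let $h_p$ be the Hermite polynomial of degree $p$, normalized in $L^2$ of the standard Gaussian law. Conditioning on the sampling times gives
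\begin{equation}\label{mp}
m_p(l):=\E\big[h_p(Z_j)h_p(Z_{j+l})\big]=\E\big[r(T_l)^p\big].
\end{equation}
The first proposition shows that the sampling law cancels when the degree and the lag are doubled together.

\begin{prop}\label{ratio}
Assume $H_X$ and $H_T$. Let $p,k\to\infty$ with $p$ even, $k\le p$ and $k/\log p\to\infty$. Then
\begin{equation}\label{formula}
\frac1{2p}\log_2\frac{m_p(pk)^2}{m_{2p}(2pk)}\longrightarrow\alpha,
\end{equation}
and eventually
\begin{equation}\label{signal}
m_p(pk)\ge\big(r(pk)\varphi(1/k)^k/2\big)^p.
\end{equation}
Both statements hold uniformly on $\cP$, where the error in \eqref{formula} is $O\big((pk)^{-\rho}+p^{-1}\log p\big)$.
\end{prop}

\begin{proof}
Choose $\tau\in(0,1]$ with $e^{4\tau}\varphi(2)\le\varphi(1)$. Put $T=T_{pk}$, $t_*=\tau pk$ and
\[
\omega=\sup_{t\ge t_*}\ \sup_{1\le\lambda\le2}\Big|\log\frac{\lambda^\alpha r(\lambda t)}{r(t)}\Big|.
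\]
By regular variation, $\omega\to0$ and $t^{-2}\le r(t)\le t^{-\alpha/2}$ for large $t$. On $\cP$ these facts are uniform, $\omega=O((pk)^{-\rho})$, $\varphi(1)\ge e^{-2}/M$, and one can take $\tau=1/(40M)$. This makes all the estimates below uniform on $\cP$. They are asserted for large $p$ and $k$.

We compare $m_p(pk)^{1/p}$ with
\[
A_p=\sup_{t\ge t_*}a(t),\qquad a(t)=e^\alpha r(t)\varphi(\alpha p/t)^k,
\]
using the identity $a(t)^p=\E[r(t)^pe^{\alpha p(1-T/t)}]$. Markov's inequality gives
\begin{equation}\label{small}
\PP(T<t_*)\le e^{2t_*}\varphi(2)^{pk}\le\big(e^{-2\tau}\varphi(1)\big)^{pk}.
\end{equation}

\emph{Lower bound.} If $t,\lambda t\ge t_*$, iteration gives $|\log(\lambda^\alpha r(\lambda t)/r(t))|\le\omega(1+|\log_2\lambda|)$. We have $\lambda-1-\log\lambda\ge0$ always, and $\lambda-1-\log\lambda\ge\frac12|\log\lambda|$ when $|\log\lambda|\ge2$. Hence, once $\omega\le\alpha/3$,
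\begin{equation}\label{tangent}
r(\lambda t)\ge e^{-4\omega}r(t)e^{\alpha(1-\lambda)}\qquad(t,\lambda t\ge t_*).
\end{equation}
For $t\ge t_*$ we have $s:=\alpha p/t\le1/(\tau k)\le1$, so \eqref{small} yields $\E[e^{-sT};T\ge t_*]\ge\frac12\E e^{-sT}$. Since $p$ is even, \eqref{tangent} with $\lambda=T/t$ gives $m_p(pk)\ge\frac12e^{-4\omega p}a(t)^p$. Therefore
\begin{equation}\label{low}
m_p(pk)\ge\tfrac12e^{-4\omega p}A_p^p.
\end{equation}
As $A_p\ge a(pk)\ge r(pk)\varphi(1/k)^k$, this proves \eqref{signal}.

\emph{Upper bound.} Since $r(pk)\ge p^{-4}\ge e^{-2\tau k}$, we have $A_p\ge(e^{-2\tau}\varphi(1))^k$. By \eqref{small}, the event $T<t_*$ contributes at most $A_p^p$ to $\E r(T)^p$. So does the event $T>e^{Ck}$ for $C$ large enough, because $r(t)\le t^{-\alpha/2}$. Cover the remaining range by $O(pk)$ intervals $[t,(1+1/p)t]$ with $t\ge t_*$. When $T$ is in such an interval,
\[
r(T)^p\le e^{\omega p}r(t)^p\le e^{1+\omega p}\,r(t)^pe^{\alpha p(1-T/t)}.
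\]
Each interval thus contributes at most $e^{1+\omega p}A_p^p$, and $m_p(pk)\le Cpk\,e^{\omega p}A_p^p$. With \eqref{low} we obtain
\begin{equation}\label{approx}
\big|p^{-1}\log m_p(pk)-\log A_p\big|\le4\omega+Cp^{-1}\log p.
\end{equation}
The same bound holds with $2p$ in place of $p$. Finally, the substitution $t\mapsto2t$ gives
\[
A_{2p}=\sup_{t\ge t_*}e^\alpha r(2t)\varphi(\alpha p/t)^k,
\]
so that $|\log(A_p/A_{2p})-\alpha\log2|\le\omega$. The result follows from \eqref{approx}.
\end{proof}

The second relation involves only the autocovariances of $Z$ and $Z^2$. For a model in $\cP$, an integer $k\ge1$ and $0<x\le1$, let
\[
s_k(x)=\sup\{s\in[0,1]:\varphi(s)^k\ge x\},\qquad g_k(x)=\frac{c\,s_k(x)^\alpha}{\Gamma(1+\alpha)},\qquad I_k=\int_0^1g_k(x)\,dx.
\]
We also put
\[
B(\alpha)=\frac{\Gamma(1+2\alpha)}{\Gamma(1+\alpha)^2}.
\]
Since $\log\Gamma$ is strictly convex, $B'>0$ on $(0,1]$. Moreover $B(0)=1$ and $B(1)=2$. The next proposition says that $m_1$ gives the moments of the unknown function $g_k$, and that $m_2$ gives those of $g_k^2$ up to the factor $B(\alpha)$.

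\begin{prop}\label{two}
On $\cP$, for all integers $k\ge1$ and $l\ge3$,
\[
\Big|\frac{m_1(kl)}l-\int_0^1g_k(x)x^{l-1}dx\Big|\le CI_k^{1+\rho},\qquad
\Big|B(\alpha)\frac{m_2(kl)}l-\int_0^1g_k(x)^2x^{l-1}dx\Big|\le CI_k^{2+\rho}.
\]
As $k\to\infty$, we have $I_k\to0$ and $m_1(k)/I_k\to1$, uniformly on $\cP$.
\end{prop}

\begin{proof}
Let $e_b(t)=\Gamma(b)^{-1}\int_0^1s^{b-1}e^{-st}ds$. Uniformly in $b\in[\alpha_0,3]$, this function is comparable to $(1+t)^{-b}$ on $[0,\infty)$ and equals $t^{-b}+O(e^{-t})$ for $t\ge1$. By \eqref{class}, $|r(t)^p-c^pe_{p\alpha}(t)|\le Ce_{p\alpha+\rho}(t)$ for $p=1,2$. Taking expectations at $t=T_j$ gives
\begin{equation}\label{laplace}
\Big|m_p(j)-\frac{c^p}{\Gamma(p\alpha)}\int_0^1s^{p\alpha-1}\varphi(s)^jds\Big|\le C\int_0^1s^{p\alpha+\rho-1}\varphi(s)^jds.
\end{equation}
By Fubini's theorem, $\int_0^1bs^{b-1}\varphi(s)^{kl}ds=l\int_0^1s_k(x)^bx^{l-1}dx$ for $b>0$ and $l\ge1$. With $j=kl$, this identifies the main terms. Since $s_k^\rho\le s_k^{\alpha\rho}\le Cg_k^\rho$, the errors are at most $C\int_0^1g_k^{p+\rho}x^{l-1}dx$. The function $g_k$ is nonincreasing, so $xg_k(x)\le I_k$. For $l\ge3$ it follows that
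\[
\int_0^1g_k^{p+\rho}x^{l-1}dx\le\int_0^1g_k\,(xg_k)^{p-1+\rho}dx\le I_k^{p+\rho}.
\]

For $p=1$ and $j=k$, the main term in \eqref{laplace} is $I_k$. It tends to $0$ uniformly, because $\varphi(s)\le1-s/(2M)$ on $[0,1]$. For $0<\epsilon<1$, splitting the error integral at $\epsilon$ gives $|m_1(k)-I_k|\le C\epsilon^\rho I_k+C\varphi(\epsilon)^k$. On the other hand $I_k\ge C^{-1}\epsilon\varphi(\epsilon/2)^k$. For fixed $\epsilon$, the ratio $\varphi(\epsilon)/\varphi(\epsilon/2)$ is bounded away from $1$ on $\cP$. Letting $k\to\infty$ and then $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remm}
Suppose that $1-\varphi(s)\sim s^\gamma$ as $s\to0$. Then \eqref{laplace} shows that $m_1$ decays with exponent $\alpha/\gamma$ and that
\[
m_2(k)/m_1(k)^2\longrightarrow B(\alpha/\gamma)/B(\alpha).
\]
These two quantities determine both $\alpha$ and $\gamma$. No such regularity of $S$ will be assumed below.
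\end{remm}

\section{Identification of the process and of the sampling law}\label{sec:id}
Once $\alpha$ is known, the value of $r(T_k)$ gives $T_k$ approximately, up to a scale factor. This is accurate enough to tilt the spacings exponentially. The argument is a form of the Gibbs conditioning principle (see \citealp{Csiszar}). For $s>0$ and large $k$, let
\[
W_k(s)=\exp\big(-sk\,|r(k)/r(T_k)|^{1/\alpha}\big),
\]
with $W_k(s)=0$ if $r(T_k)=0$.

\begin{Lem}\label{tilt}
Assume $H_X$ and $H_T$. If $s_k\to s\in(0,\infty)$, then for every $j\ge1$
\[
\big(\E W_k(s_k)\big)^{1/k}\to\varphi(s),\qquad
\frac{\E[r(T_j)W_k(s_k)]}{\E W_k(s_k)}\to\frac{\E[r(T_j)e^{-sT_j}]}{\varphi(s)^j}.
\]
\end{Lem}

\begin{proof}
Write $W_k=W_k(s_k)$. Let $\PP_s$ make the spacings i.i.d.\ with law $e^{-sx}S(dx)/\varphi(s)$. Their mean $\mu_s$ is positive and finite. Choose $0<a<\mu_s<b$ such that $e^{2sa}\varphi(2s)<\varphi(s)$ and $e^{-sb}<\varphi(s)$.

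By the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}, $r(kx)/r(k)\to x^{-\alpha}$ uniformly in $x\ge a$. Hence $W_k=e^{-sT_k+o(k)}$ uniformly on $G_k=\{ak\le T_k\le bk\}$, and $W_k\le e^{-sbk+o(k)}$ on $\{T_k>bk\}$. Also $W_k\le1$ and $\PP(T_k<ak)\le(e^{2sa}\varphi(2s))^k$. Thus there is $\eta>0$ such that, uniformly over events $D$ determined by the first $k$ spacings,
\begin{equation}\label{gibbs}
\varphi(s)^{-k}\,\E[W_k;D]=e^{o(k)}\PP_s(D\cap G_k)+O(e^{-\eta k}).
\end{equation}
Since $\PP_s(G_k)\to1$, the first limit follows.

Let $R_k$ be the average of $r(T_{ij}-T_{(i-1)j})$ over $1\le i\le\lfloor k/j\rfloor$. The weight $W_k$ is symmetric in the first $k$ spacings, so $\E[r(T_j)W_k]=\E[R_kW_k]$. For $\epsilon>0$, Hoeffding's inequality shows that $D_k=\{|R_k-\E_sr(T_j)|>\epsilon\}$ has exponentially small $\PP_s$-probability. By \eqref{gibbs}, $\E[W_k;D_k]/\E W_k\to0$. As $|R_k|\le1$, this gives the second limit.
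\end{proof}

Let $\mathcal T$ be the closure of the union of the supports of $T_0,T_1,T_2,\dots$ The law of $Y$ does not depend on the unit of time, nor on the values of $r$ outside $\mathcal T$. These are the only ambiguities.

\begin{thm}\label{ident}
Let $(X,T)$ and $(\tilde X,\tilde T)$ both satisfy $H_X$ and $H_T$. The following are equivalent.
\begin{itemize}
\item[(i)] The sampled processes $Y$ and $\tilde Y$ have the same law.
\item[(ii)] They have the same three-dimensional marginals.
\item[(iii)] $X_0$ and $\tilde X_0$ have the same law, and there is $b>0$ such that $\Delta_0$ has the law of $b\tilde\Delta_0$ and $r(t)=\tilde r(t/b)$ for all $t\in\mathcal T$.
\end{itemize}
In that case $d=\tilde d$.
\end{thm}

\begin{proof}
Conditioning on the times shows that (iii) implies (i), and (i) implies (ii). Assume (ii). The means and variances agree, and so do all the $m_p(l)$. Proposition \ref{ratio} gives $\alpha=\tilde\alpha$. For $1\le j<k$ and $u\in\R^3$,
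\[
\E e^{u_1Z_1+u_2Z_{1+j}+u_3Z_{1+k}-|u|^2/2}=\E e^{u_1u_2r(T_j)+u_1u_3r(T_k)+u_2u_3r(T_k-T_j)}.
\]
The vectors $(u_1u_2,u_1u_3,u_2u_3)$ cover $(0,\infty)^3$, and the correlations are bounded. Hence $(r(T_j),r(T_k))$ has the same law as $(\tilde r(\tilde T_j),\tilde r(\tilde T_k))$. With $b_k=(r(k)/\tilde r(k))^{1/\alpha}$, we get
\begin{equation}\label{samelaw}
\big(r(T_j),W_k(s)\big)\overset{\mathcal D}{=}\big(\tilde r(\tilde T_j),\tilde W_k(b_ks)\big).
\end{equation}

Suppose that $b_k\to0$ along a subsequence. Since $\tilde W_k$ is nonincreasing in its argument, Lemma \ref{tilt} gives $\varphi(s)\ge\tilde\varphi(\epsilon)$ for every $\epsilon>0$. Then $\varphi(s)=1$, which is impossible. By symmetry, no subsequence tends to infinity. We may therefore pass to a subsequence along which $b_k\to b\in(0,\infty)$. Lemma \ref{tilt} and \eqref{samelaw} now give, for all $s>0$ and $j\ge1$,
\[
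\varphi(s)=\tilde\varphi(bs),\qquad \E[r(T_j)e^{-sT_j}]=\E[\tilde r(\tilde T_j)e^{-sb\tilde T_j}].
\]
The first identity says that $\Delta_0$ has the law of $b\tilde\Delta_0$. The second then says that the finite signed measure $(r(t)-\tilde r(t/b))\PP(T_j\in dt)$ has zero Laplace transform. This measure vanishes, and (iii) follows by continuity.
\end{proof}

\begin{Cor}
Assume $H_X$, $H_T$ and $S((0,\epsilon))>0$ for every $\epsilon>0$. Then the law of $Y$ determines both $S$ and the law of $X$, up to the unit of time.
\end{Cor}

\begin{proof}
The set $\mathcal T$ is a closed additive semigroup with arbitrarily small positive elements. It is therefore $[0,\infty)$.
\end{proof}

Gaussian marginals cannot replace joint Gaussianity in Theorem \ref{ident}, and ergodic spacings cannot replace independent ones.

\begin{prop}\label{counter}
(i) Let $0<\alpha<\alpha'<1$. There is a model satisfying $H_X$ and $H_T$, with exponent $\alpha$, whose observations have the law of a Poisson sample of a stationary process with Gaussian marginals and correlation asymptotic to a multiple of $t^{-\alpha'}$.

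(ii) There is a single law for $Y$ that arises, for every $\alpha\in(0,1)$, by sampling a process satisfying $H_X$ with exponent $\alpha$ at independent times whose spacings are positive, stationary and ergodic.
\end{prop}

\begin{proof}
(i) Let $X$ have correlation $(1+|t|)^{-\alpha}$. This is allowed by P\'olya's criterion: an even continuous function that is convex on $[0,\infty)$ and tends to $0$ is positive definite. Let $\Theta$ be an independent stable subordinator of index $\gamma=\alpha/\alpha'$. The stationary process $X'_t=X_{\Theta_t}$ has Gaussian marginals and correlation
\[
\E(1+t^{1/\gamma}\Theta_1)^{-\alpha}\sim t^{-\alpha'}\,\E\Theta_1^{-\alpha}.
\]
Sampling $X'$ at independent Poisson times $T'_j$ amounts to sampling $X$ at the renewal times $\Theta_{T'_j}$.

(ii) For $j\ge0$ let $a_j=e^{-(j+3)^2}$ and $L_j=a_j^{-1/\alpha}$. The ratio $\sum_{i<j}L_i/L_j$ is at most $10^{-3}$ and tends to $0$. Let $\xi$ be a Haar-distributed $2$-adic integer, with binary digits $\xi_j$, and put
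\[
T_n=\sum_{j\ge0}\big((\xi+n)_j-\xi_j\big)L_j.
\]
Almost surely these sums are finite. We have $T_{n+1}-T_n=L_v-\sum_{i<v}L_i>0$, where $v$ is the position of the first zero digit of $\xi+n$. Addition of $1$ is ergodic for Haar measure, so the spacings are stationary and ergodic.

Let $\mathcal D$ be the set of nonzero finite sums $x=\sum\epsilon_jL_j$ with $\epsilon_j\in\{0,\pm1\}$, and let $j(x)$ be the largest index with $\epsilon_j\ne0$. The points of $\mathcal D\cup\{0\}$ are at least $2$ apart. Put $b_x=\frac12(a_{j(x)}-(1+|x|)^{-\alpha})$. Then $|b_x|\le a_{j(x)}/2$ and $b_x=o(|x|^{-\alpha})$. In particular $\sum_x|b_x|\le\sum_j3^ja_j<1/2$. With $\Lambda(t)=(1-|t|)_+$, define
\[
r(t)=\tfrac12(1+|t|)^{-\alpha}+\tfrac12\Lambda(t)+\sum_{x\in\mathcal D}b_x\Lambda(t-x).
\]
The last two terms together have Fourier transform $\widehat\Lambda(\lambda)(\frac12+\sum_xb_x\cos\lambda x)\ge0$. Thus $r$ is a continuous correlation function, $r(t)\sim t^{-\alpha}/2$, and $r(x)=a_{j(x)}/2$ on $\mathcal D$. For $n\ne n'$, it follows that $r(T_n-T_{n'})=a_j/2$, where $j$ is the highest position at which the digits of $\xi+n$ and $\xi+n'$ differ. This does not depend on $\alpha$.
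\end{proof}

\section{Inference for the memory parameter under unknown sampling}\label{sec:inf}
Let $\widehat Z_1,\dots,\widehat Z_n$ be the observations standardized by their empirical mean and variance, with $\widehat Z_j=0$ if that variance is zero. We estimate \eqref{mp} by
\[
\widehat m_p(l)=\frac1{n-l}\sum_{j=1}^{n-l}h_p(\widehat Z_j)h_p(\widehat Z_{j+l}).
\]

\begin{Lem}\label{moments}
Suppose that $|r(t)|\le K(1+t)^{-a}$ for $t\ge0$ and that $\varphi(1)\le1-1/K$, where $0<a<1$. There is $C=C(a,K)$ such that for $p\ge1$, $1\le l\le n/2$ and $0<x\le1$,
\[
\PP\big(|\widehat m_p(l)-m_p(l)|>x\big)\le C^p\sqrt l\,n^{-a/2}/x.
\]
\end{Lem}

The proof is in the Appendix. The lemma applies with $a=\alpha/2$ to every model satisfying $H_X$ and $H_T$, and with $a=\alpha_0$, $K=2M$ on $\cP$.

\subsection{Consistency for every sampling law}
Fix $\epsilon>0$, and let $k=\lceil(\log\log n)^2\rceil$ and $p=2\lceil\epsilon(\log n)/k\rceil$. Let $\widehat d_n$ be the projection on $[0,1/2]$ of
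\[
\frac12-\frac1{4p}\log_2\frac{\widehat m_p(pk)^2}{\widehat m_{2p}(2pk)},
\]
with $\widehat d_n=0$ if this expression is not defined.

\begin{thm}\label{universal}
Under $H_X$ and $H_T$, and for every $\epsilon>0$,
\[
\widehat d_n\xrightarrow[n\to\infty]{P}d.
\]
Moreover, there is $\epsilon_0=\epsilon_0(\alpha_0,M)>0$ such that for $0<\epsilon\le\epsilon_0$,
\[
\sup_{\cP}\E|\widehat d_n-d|=O\big((\log n)^{-\rho}\big).
\]
\end{thm}

\begin{proof}
Let $q\in\{p,2p\}$. For large $n$ we have $qk\le5\epsilon\log n$, and $q\log(qk)=o(\log n)$. By \eqref{signal},
\[
\log m_q(qk)\ge5\epsilon(\log n)\log\varphi(1/k)-o(\log n).
\]
Take $a$ as indicated after Lemma \ref{moments}. For a fixed model $\varphi(1/k)\to1$, so $m_q(qk)\ge n^{-a/8}$ eventually. On $\cP$ we have $\varphi(1/k)\ge e^{-2}/M$, and the same bound holds uniformly if $\epsilon$ is small enough.

Apply Lemma \ref{moments} with $x=n^{-a/4}$, noting that $C^q\sqrt{qk}=n^{o(1)}$. Outside an event of probability $n^{-a/4+o(1)}$, we have $|\widehat m_q(qk)/m_q(qk)-1|\le n^{-a/8}$ for both values of $q$. Consistency now follows from \eqref{formula}. On $\cP$ the error in \eqref{formula} is $O((\log n)^{-\rho}+(\log\log n)^3/\log n)$. Since $\rho<1$ and $\widehat d_n$ is bounded, the risk bound follows.
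\end{proof}

\subsection{Polynomial rates under a moment condition}
By Proposition \ref{two}, the sequence $m_1$ gives the projection of $g_k$ on a space of polynomials, and $m_2$ gives its squared norm divided by $B(\alpha)$. Bessel's inequality then provides a lower bound for $B(\alpha)$ for every $k$. We take the largest of these bounds, and show that one of them is nearly an equality.

For an odd integer $N\ge1$ and an integer $J\ge1$, put $y=2x-1$ and
\[
D_N(x)=\frac{\sin(N\arcsin y)}{Ny},\qquad V(x)=x^2D_N(x)^{2J}.
\]
The function $D_N$ is a polynomial of degree $N-1$, with $D_N(1/2)=1$ and $|D_N|\le\min(1,(N|y|)^{-1})$ on $[0,1]$. We write $\|f\|_V^2=\int_0^1f^2V\,dx$.

Let $\theta=\alpha_0/50$. Given $k$, put $w=\widehat m_1(k)$, and define linear forms $\widehat L_1,\widehat L_2$ on polynomials by $\widehat L_p(x^{l-1})=\widehat m_p(kl)/l$. Call $(k,N,J)$ \emph{admissible} if
\[
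\log n\le k\le n^{2\theta},\qquad w\ge n^{-2\theta},\qquad 24NJ\le\rho\log(1/w).
\]
For such a triple, let
\[
\widehat Q(k,N,J)=\frac{\sup\{\widehat L_1(PV)^2:\ \deg P<J,\ \|P\|_V=1\}}{|\widehat L_2(V)|+w^{2+\rho/2}}.
\]
The numerator is an explicit quadratic form in the sample autocorrelations. Let $\widehat B_n$ be the maximum of $\widehat Q$ over admissible triples (zero if there are none), projected on $[B(\alpha_0),2]$. The estimator is
\[
\widehat d_n^{\,*}=\tfrac12\big(1-B^{-1}(\widehat B_n)\big).
\]
It depends on $\alpha_0$ and $\rho$, which describe $X$, and uses no information on $S$.

\begin{thm}\label{poly}
There is an absolute constant $c_1>0$ such that, for every $\gamma\in(0,1]$,
\[
\sup_{\cP_\gamma}\E|\widehat d_n^{\,*}-d|=O\big(n^{-c_1\alpha_0^2\rho\gamma/\log(e/\gamma)}\big).
\]
\end{thm}

A moment condition allows the tail of $S$ to be very irregular, so $g_k$ need not be well approximated by polynomials for a prescribed $k$. The next lemma finds a suitable $k$. The selection is in the spirit of P\'olya peaks (see \citealp{BGT}).

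\begin{Lem}\label{good}
Let $\kappa=\gamma/(20\log(e/\gamma))$ and $U=\theta\log n$. There is an absolute constant $c_0\in(0,1)$ such that the following holds for large $n$, uniformly on $\cP_\gamma$. There exist $u_0\in[\kappa U,U]$, $\beta\in[\kappa,1]$ with $\beta u_0\ge\kappa U$, and an integer $k\in[\log n,n^{2\theta}]$ for which, with $g_*=ce^{-\alpha u_0}/\Gamma(1+\alpha)$:
\begin{itemize}
\item[(a)] $g_k$ extends holomorphically to the disc $|2x-1|<c_0\beta$, where $g_*/2\le|g_k|\le2g_*$;
\item[(b)] $g_*/4\le I_k\le(\int_0^1g_k^2\,dx)^{1/2}\le Cg_*$.
\end{itemize}
\end{Lem}

\begin{proof}
The function $\psi=1-\varphi$ is increasing and concave, and $s/(2M)\le\psi(s)\le Ms^\gamma$ on $[0,1]$. For $u\ge0$, put $A=\kappa U$ and
\[
f(u)=-\log\psi(e^{-u}),\qquad b(u)=2A\log(1+u/A)+e^{u-U}.
\]
Then $0<f'\le1$, $f(0)\le\log(2M)$ and $f(U)\ge\gamma U-\log M$. The choice of $\kappa$ gives $2\kappa\log(1+1/\kappa)\le\gamma/2$, so $b(U)\le\gamma U/2+1$. For large $n$, the function $f-b$ is therefore larger at $U$ than at $0$. It tends to $-\infty$, so it has a global maximum at some $u_0>0$. Put $s_0=e^{-u_0}$ and
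\[
\beta=\frac{s_0\psi'(s_0)}{\psi(s_0)}=f'(u_0)=b'(u_0)=\frac{2A}{A+u_0}+e^{u_0-U}.
\]
From $\beta\le1$ we get $A\le u_0\le U$. Hence $\beta u_0\ge A$ and $\beta\ge\kappa$.

We use maximality on both sides of $u_0$. Since $b'\ge\kappa$ on $[0,U]$, we have $f(u_0)-f(u)\ge\kappa(u_0-u)$ for $u\le u_0$. In other words,
\begin{equation}\label{growth}
\psi(s)\ge\psi(s_0)(s/s_0)^\kappa\qquad(s_0\le s\le1).
\end{equation}
Next, $f(u_0+1)-f(u_0)\le b(u_0+1)-b(u_0)\le e\beta$. Together with concavity, this gives
\[
(\tfrac12-\tfrac1e)s_0\psi'(s_0/2)\le\psi(s_0)-\psi(s_0/e)\le e\beta\psi(s_0),
\]
and so
\begin{equation}\label{deriv}
s_0\psi'(s_0/2)\le21\beta\psi(s_0).
\end{equation}

Let $k=\lceil(\log2)/\psi(s_0)\rceil$. Since $n^{-\theta}/(2M)\le\psi(s_0)\le Mn^{-\gamma\kappa\theta}$, it lies in the required range. Moreover $k\psi(s_0)\to\log2$ and $\varphi(s_0)^k\to1/2$, uniformly. The function $F(z)=\varphi(s_0(1+z))^k$ is holomorphic for $|z|<1/2$. In the right half-plane we have $|\varphi(\zeta)|\le1$ and $|\varphi'(\zeta)|\le\psi'(\operatorname{Re}\zeta)$. By \eqref{deriv}, for large $n$,
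\[
|F'(z)|\le21\beta,\qquad |F'(0)|=\beta k\psi(s_0)\varphi(s_0)^{k-1}\ge\beta/3.
\]
Schwarz's lemma gives $|F'(z)-F'(0)|\le84\beta|z|\le\beta/6$ for $|z|\le1/504$. So $F$ is injective on this disc, and its image contains the disc of centre $F(0)$ and radius $c_0\beta$, with $c_0=1/3024$. Since $\beta\ge\kappa$ and $F(0)\to1/2$, the image eventually contains $\{|2x-1|<c_0\beta\}$. For real $x$ in that set, $F^{-1}(x)$ is real and $g_k(x)=g_*(1+F^{-1}(x))^\alpha$. This proves (a).

By monotonicity, $I_k\ge g_k(1/2)/2\ge g_*/4$. By \eqref{growth}, $\varphi(s)^k\le e^{-k\psi(s)}\le2^{-(s/s_0)^\kappa}$ on $[s_0,1]$. Hence $g_k(x)\le g_*\max(1,\log_2(1/x))^{1/\kappa}$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
We work on the event where $|\widehat m_p(l)-m_p(l)|\le n^{-\alpha_0/8}$ for $p=1,2$ and all $1\le l\le n^{\alpha_0/8}$. By Lemma \ref{moments}, its complement has probability $O(n^{-3\alpha_0/16})$. All statements below hold for large $n$, uniformly on $\cP_\gamma$.

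\paragraph{Step 1: every admissible triple gives a lower bound.}
Fix such a triple, and write $g=g_k$ and $B=B(\alpha)$. We have $n^{-\alpha_0/8}\le w^3$. Since $k\ge\log n$, Proposition \ref{two} shows that $w\to0$ uniformly and $I_k/2\le w\le2I_k$. It also gives, for $3\le l\le\log n$,
\begin{equation}\label{mono}
\Big|\widehat L_1(x^{l-1})-\int_0^1gx^{l-1}dx\Big|\le Cw^{1+\rho},\qquad
\Big|B\widehat L_2(x^{l-1})-\int_0^1g^2x^{l-1}dx\Big|\le Cw^{2+\rho}.
\end{equation}

The Legendre polynomial of degree $j$ on $[0,1]$ has norm $(2j+1)^{-1/2}$, and the absolute values of its coefficients sum to $\sum_i\binom ji\binom{j+i}i\le8^j$. By expansion in this basis, a polynomial of degree at most $m$ and of $L^2[0,1]$-norm at most $1$ has absolute coefficient sum at most $(m+1)8^m\le16^m$.

Let $\deg P<J$ and $\|P\|_V=1$. Both $PV$ and $V$ have $L^2$-norm at most $1$, because $0\le V\le1$. Both are divisible by $x^2$ and have degree at most $2NJ\le\log n-1$. Their absolute coefficient sums are thus at most $16^{2NJ}\le w^{-\rho/4}$, and \eqref{mono} yields
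\[
\Big|\widehat L_1(PV)-\int_0^1gPV\,dx\Big|\le Cw^{1+3\rho/4},\qquad \big|B\widehat L_2(V)-\|g\|_V^2\big|\le Cw^{2+3\rho/4}.
\]
Let $\Pi$ be the orthogonal projection, for $\|\cdot\|_V$, on polynomials of degree less than $J$. As $xg(x)\le I_k$, we have $\|g\|_V\le2w$. Therefore
\[
\frac{\widehat Q}B=\frac{\|\Pi g\|_V^2+\eta_1}{\|g\|_V^2+\eta_2+Bw^{2+\rho/2}},\qquad |\eta_1|+|\eta_2|\le Cw^{2+3\rho/4}\le w^{2+\rho/2}.
\]
Since $1\le B\le2$, we conclude that
\begin{equation}\label{bessel}
0\le1-\frac{\widehat Q}B\le\frac{\|g-\Pi g\|_V^2+3w^{2+\rho/2}}{\|g\|_V^2}.
\end{equation}

\paragraph{Step 2: one admissible triple is nearly sharp.}
Take $k,u_0,\beta,g_*$ from Lemma \ref{good}. By (b), $I_k\ge n^{-\theta}/C$. Hence $w/I_k\to1$, and so
\[
w\ge n^{-2\theta},\qquad w\le Cg_*,\qquad \log(1/w)\ge\alpha_0u_0/2.
\]
Put $R=c_0\beta$. Let $N$ be the smallest odd integer not less than $2e/R$, so that $N\le8/R$, and let $J=\lfloor\rho\log(1/w)/(24N)\rfloor$. Then
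\begin{equation}\label{J}
J+1\ge\frac{c_0\rho\alpha_0\beta u_0}{384}\ge\frac{c_0\rho\alpha_0\kappa\theta}{384}\log n,
\end{equation}
and $(k,N,J)$ is admissible.

Let $P$ be the Taylor polynomial of $g$ of degree $J-1$ in the variable $y=2x-1$. By (a) and Cauchy's estimates, the $j$th Taylor coefficient is at most $2g_*R^{-j}$ in modulus. Thus $|g-P|\le4g_*(|y|/R)^J$ when $|y|\le R/2$, and $|P|\le4g_*(2|y|/R)^J$ when $|y|\ge R/2$. In both cases
\[
|g-P|\,|D_N|^J\le(g+4g_*)\Big(\frac{2|y|}R\Big)^J\frac1{(N|y|)^J}\le(g+4g_*)e^{-J}.
\]
By (b), $\|g-\Pi g\|_V^2\le Cg_*^2e^{-2J}$. Admissibility also gives $w^{2+\rho/2}\le Cg_*^2e^{-2J}$.

It remains to bound $\|g\|_V$ from below. We have $V(1/2)=1/4$, and Markov's inequality for polynomials gives $|V'|\le2(\log n)^2$ on $[0,1]$. So $V\ge1/8$ within distance $(4\log n)^{-2}$ of $1/2$. There $g\ge g_*/2$ by (a), and hence $\|g\|_V^2\ge g_*^2/(C\log^2n)$.

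Inserting these bounds in \eqref{bessel}, and using Step 1 for all other triples, we obtain
\[
0\le B(\alpha)-\widehat B_n\le C(\log n)^2e^{-2J}.
\]
The function $B^{-1}$ is Lipschitz on $[B(\alpha_0),2]$. The theorem follows from \eqref{J} and the values of $\kappa$ and $\theta$. For $c_1$ small enough, the logarithm and the exceptional event are absorbed.
\end{proof}

\begin{remm}
The same rate holds for each L\'evy-driven moving average $X_t=\int_{-\infty}^ta(t-u)\,dL_u$, of the type studied by \cite{OP26}, under the following conditions: $L$ is centred with eight moments, $|a(u)|\le C(1+u)^{d-1}$, and $r$ and $S$ satisfy the conditions defining $\cP_\gamma$ with $\rho\le2d$. Indeed, Gaussianity enters the proof at two points only. The first is \eqref{mp} with $p=2$, where $r(t)^2$ acquires a fourth cumulant term $O((1+t)^{-1-\alpha})$. This is absorbed in \eqref{laplace}. The second is the use of Gaussian covariance and moment bounds in the Appendix, needed only for $p\le2$. Eight moments suffice there, and the cumulant expansion replaces \eqref{price}, since every joint cumulant of order at most eight involving $X_t$ and $X_{t'}$ is $O((1+|t-t'|)^{-\alpha})$.
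\end{remm}

\subsection{Lower bounds}
The lower bounds remain valid if the estimator is given the sampling times and their law. As in \cite{GRS}, we use a two-point argument in which two power laws are spliced together.

\begin{thm}\label{lower}
For every $\gamma\in(0,1]$ and all large $n$,
\[
\inf_{\widehat d}\sup_{\cP}\E|\widehat d-d|\ge C^{-1}(\log n)^{-\rho},\qquad
\inf_{\widehat d}\sup_{\cP_\gamma}\E|\widehat d-d|\ge C^{-1}(n^{2\gamma}\log n)^{-\rho},
\]
where the infima are over all estimators based on $(Y_j,T_j)_{j\le n}$ and $S$.
\end{thm}

\begin{proof}
Let $S$ put mass $1-q$ at $1$ and mass $q$ at $n^2$, where $q=1/2$ for $\cP$ and $q=n^{-2\gamma}$ for $\cP_\gamma$. For large $n$, this law satisfies the conditions of the class. Put
\[
K=\lceil2(\log n)/q\rceil,\quad\delta=\rho(1+K)^{-\rho},\quad\alpha=\frac{1+\alpha_0}2,\quad\tilde\alpha=\alpha-\delta,\quad\tilde c=(1+K)^{-\delta}.
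\]
We consider centred Gaussian processes of unit variance with correlations
\[
r(t)=(1+t)^{-\alpha},\qquad\tilde r(t)=\max\{r(t),\tilde c(1+t)^{-\tilde\alpha}\}\qquad(t\ge0).
\]
Both exist by P\'olya's criterion. We have $\tilde r=r$ on $[0,K]$, and $\tilde r(t)=\tilde c(1+t)^{-\tilde\alpha}$ beyond $K$. For $t\le K$ and $x=(1+K)/(1+t)$, concavity gives
\[
0\le\frac{\tilde r(t)}{\tilde c(1+t)^{-\tilde\alpha}}-1=x^\delta-1\le\frac\delta\rho x^\rho=(1+t)^{-\rho}.
\]
Since $\delta\to0$ and $\tilde c\to1$, both models belong to the class.

With probability at least $1-n(1-q)^K\ge1-1/n$, the first $n$ spacings contain no run of $K$ ones. Fix times with this property. Each $|T_i-T_j|$ is then at most $K$ or at least $n^2$. The conditional covariance matrices $\Sigma$ and $\tilde\Sigma$ therefore differ by at most $n^{-2\tilde\alpha}$ in each entry.

Write $r(t)=\int_0^\infty(u-t)_+r''(u)\,du$. Each kernel $(u-|t|)_+$ is positive definite, and for $u\le1$ its matrix at the sampling times is $u$ times the identity. The eigenvalues of $\Sigma$ are thus at least $\int_0^1ur''(u)\,du>0$. It follows that $\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}$ has Frobenius norm $O(n^{1-2\tilde\alpha})$, which tends to $0$. The Kullback divergence between the two conditional Gaussian laws then tends to $0$, uniformly in such times. By Pinsker's inequality, the two laws of $(Y_j,T_j)_{j\le n}$ are at total variation distance $o(1)$. The two risks of any estimator consequently add up to at least $(1-o(1))|d-\tilde d|=(1-o(1))\delta/2$.
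\end{proof}

\section*{Appendix: Proof of Lemma \ref{moments}}
\begin{proof}
Markov's inequality gives $\PP(T_j\le j/(2K))\le e^{j/(2K)}\varphi(1)^j\le e^{-j/(2K)}$. Hence $\E|r(T_j)|\le C(1+j)^{-a}$, and
\begin{equation}\label{sum}
\frac1{n^2}\sum_{i,j=1}^n\E|r(T_i-T_j)|\le Cn^{-a}.
\end{equation}
Let $\zeta$ be standard Gaussian. From $h_p(x)=\E(x+i\zeta)^p/\sqrt{p!}$ and $\|\zeta\|_q\le\sqrt q$, we get
\begin{equation}\label{hermite}
|h_p(x)|+|h_p'(x)|\le C^p(1+|x|/\sqrt p)^p.
\end{equation}
At $x=2|\zeta|+2$, the right-hand side has $L^8$-norm at most $C^p$.

We use the Gaussian interpolation formula. Let $(\xi,\eta)$ be a pair of centred, jointly Gaussian vectors, possibly degenerate, and let $\eta'$ be an independent copy of $\eta$. For polynomials $F$ and $G$,
\[
\cov(F(\xi),G(\eta))=\sum_{i,j}\cov(\xi_i,\eta_j)\int_0^1\E\big[\partial_iF(\xi)\,\partial_jG(t\eta+\sqrt{1-t^2}\,\eta')\big]dt.
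\]
In particular,
\begin{equation}\label{price}
|\cov(F(\xi),G(\eta))|\le\sum_{i,j}|\cov(\xi_i,\eta_j)|\,\|\partial_iF(\xi)\|_2\|\partial_jG(\eta)\|_2.
\end{equation}

Put
\[
H(u,v)=\frac1{n-l}\sum_{j=1}^{n-l}h_p(uZ_j+v)h_p(uZ_{j+l}+v).
\]
Then $\E H(1,0)=m_p(l)$. By \eqref{sum}--\eqref{price}, the expected conditional variance of $H(1,0)$ given the times is at most $C^pn^{-a}$. Its conditional mean is the average of the variables $r(T_{j+l}-T_j)^p$. These are bounded by $1$ and are independent at index distance $l$ or more, so their average has variance at most $4l/n$. Hence
\begin{equation}\label{oracle}
\E|H(1,0)-m_p(l)|\le C^p\sqrt l\,n^{-a/2}.
\end{equation}

It remains to account for the standardization. Let $\delta=|n^{-1}\sum_jZ_j|+|n^{-1}\sum_jZ_j^2-1|$. By \eqref{sum} and \eqref{price}, $\E\delta^2\le Cn^{-a}$. On the event $\delta\le1/4$, we have $\widehat m_p(l)=H(\widehat u,\widehat v)$ with $|\widehat u|,|\widehat v|\le2$ and $|\widehat u-1|+|\widehat v|\le C\delta$. By \eqref{hermite} and H\"older's inequality, $\sup_{|u|,|v|\le2}|\nabla H(u,v)|$ has $L^2$-norm at most $C^p$. The mean value theorem and the Cauchy--Schwarz inequality give
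\[
\E\big[|\widehat m_p(l)-H(1,0)|;\ \delta\le1/4\big]\le C^pn^{-a/2}.
\]
Finally, $\PP(\delta>1/4)\le Cn^{-a}$. The lemma follows from \eqref{oracle} and Markov's inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bardet and Bertrand(2010)]{BB} Bardet, J.-M. and Bertrand, P. (2010). A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. \emph{Scand. J. Stat.} 37, 458--476.

\bibitem[Bingham et al.(1987)]{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Clark(1973)]{Clark} Clark, P. K. (1973). A subordinated stochastic process model with finite variance for speculative prices. \emph{Econometrica} 41, 135--155.

\bibitem[Csisz\'ar(1984)]{Csiszar} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.

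\bibitem[Giraitis et al.(1997)]{GRS} Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18, 49--60.

\bibitem[Hansen et al.(1998)]{HST} Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. \emph{J. Econometrics} 86, 1--32.

\bibitem[Masry(1980)]{Masry} Masry, E. (1980). Discrete-time spectral estimation of continuous-time processes: the orthogonal series method. \emph{Ann. Statist.} 8, 1100--1109.

\bibitem[Ould Haye and Philippe(2025)]{OP25} Ould Haye, M. and Philippe, A. (2025). Asymptotics for irregularly observed long memory processes. \emph{Stochastic Process. Appl.} 185, 104631.

\bibitem[Ould Haye and Philippe(2026)]{OP26} Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

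\bibitem[Ould Haye et al.(2024)]{OPR} Ould Haye, M., Philippe, A. and Robet, C. (2024). Inference for continuous-time long memory randomly sampled processes. \emph{Statist. Papers} 65, 3111--3134. arXiv:1908.06735.

\bibitem[Philippe et al.(2021)]{PRV} Philippe, A., Robet, C. and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. \emph{Metrika} 84, 375--400.

\bibitem[Philippe and Viano(2010)]{PV} Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference} 140, 1110--1124.

\bibitem[Shapiro and Silverman(1960)]{SS} Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 225--248.
\end{thebibliography}

\end{document}
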